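# Exact agony and the resolution limit of ranking hierarchies in sparse directed networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Agony ranks the nodes of a directed network by penalising the links that go against the ranking. It is known to have a resolution limit, which has been estimated by comparing a planted ranking with a few alternatives chosen independently of the links. We study the true optimum of linear agony when the mean degree is bounded. For every directed stochastic block model whose affinity matrix is irreducible with positive diagonal, we prove that the minimum agony per node converges to the value of an explicit variational problem. With a single class, this gives the hierarchy $h(c)$ that agony attributes to an Erdős–Rényi digraph of mean out-degree $c$.

We then find the resolution limit of the Ranked Stochastic Block Model with $R$ classes of size $n$, when links to the next class have probability $p=c/n$, $c>1$, and all other links have probability $O(p/R^2)$. We let first $n$ and then $R$ grow. The probability of backward links has a sharp threshold at
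$$s^*=\frac{4p}{R^2}\,\frac{1-h(c)}{\beta^2},\qquad \beta=1-e^{-c\beta}>0 .$$
Below it, every optimal ranking recovers the planted ranks, up to a shift and an error $o(R)$, on almost all nodes that lie on a path climbing through all the classes. Above it, no optimal ranking does.

## 1 Introduction

Many directed networks are organised in levels, with most links running from a lower level to a higher one. Food webs, chains of command and online social networks are standard examples. Agony, introduced by Gupte et al. [1], infers the levels by charging each link that violates a ranking and minimising the total charge. When the charge is linear in the size of the violation, the optimum can be computed in polynomial time [1, 2]. Other approaches minimise a quadratic energy [3] or perform inference in a generative model [4, 5].

Like modularity in community detection [6], agony has a resolution limit. Letizia, Barucca and Lillo [7] showed this on the Ranked Stochastic Block Model (RSBM). This model has $R$ ordered classes, with probability $p$ for links to the next class, $q$ for more distant forward links and $s$ for backward links. They asked which ranking minimises agony on this ensemble, and when it is the planted one. By comparing the expected agony of rankings that merge, split or invert whole classes, they estimated that the planted ranking is lost when $s$ exceeds about $(6p-3q)/R^2$. They also noted that agony finds classes even in an Erdős–Rényi graph.

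The real networks analysed in [7] are sparse. At bounded mean degree the optimal ranking adapts to the neighbourhood of each node, so its agony cannot be read off from rankings chosen in advance. In this paper we treat the global optimum in this regime, for the linear penalty.

- **The value of agony** (Theorem 1). For any sparse directed block model with irreducible affinity matrix and positive diagonal, we obtain an exact variational formula. This covers every sparse RSBM with $p,s>0$, with arbitrary class proportions. When the number of ranks is capped, we also bound how optimal rankings distribute each planted class (Proposition 1).
- **The hierarchy of a random graph** (Proposition 2). We determine how $h(c)$ behaves near $c=1$ and for large $c$.
- **The resolution limit** (Theorem 2). For many equal classes, with $p=c/n$, $c>1$, and $q,s=O(p/R^2)$, we find the sharp threshold for approximate recovery of the planted ranks on the core of the network. The threshold is governed by the same function $h(c)$.

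The closest rigorous precedents for the formula concern matchings in sparse graphs: the formula of Karp and Sipser [8] and its extension by Bordenave, Lelarge and Salez [9]. As in [9], the cavity equations may have several solutions, and the right one has to be selected. Agony also equals the size of the largest Eulerian subgraph [1]. For the related problem of the longest directed cycle, Anastos and Frieze [10] proved a scaling limit for large $c$. Aldous [11] studied flows in tree-like directed networks by a non-rigorous cavity method. We borrow from his work on random assignment [12] the use of messages with continuous weights as a certificate of optimality. Our connectivity lemma is a sprinkling argument in the spirit of [13].

Section 2 defines agony and Section 3 the ensembles. Section 4 gives the variational formula and its first consequences. Section 5 gives the resolution limit, and Section 6 concludes. The proofs are in Appendix A.

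## 2 Agony

Let $G=(V,E)$ be a directed graph with $N$ nodes and $m$ links. A ranking is a function $r:V\to\mathbb Z$. With $t_+=\max(t,0)$ and $t_-=(-t)_+$, its agony is
$$A(G,r)=\sum_{(u,v)\in E}\big(r(u)-r(v)+1\big)_+ .$$
This is the case $d=1$ of [7]. We write $A^*(G)$ for the minimum over all rankings, and call a ranking *optimal* if it attains this minimum. A constant ranking shows that $A^*\le m$. The *hierarchy* of $G$ is $h^*(G)=1-A^*(G)/m$. Following [2], we also consider the minimum $A^{(K)}(G)$ over rankings with values in $\{1,\dots,K\}$.

We often use one elementary fact. The links of a directed path of length $L$ from $u$ to $v$ have total penalty at least $(r(u)-r(v)+L)_+$. Families of link-disjoint paths therefore give lower bounds on agony.

## 3 Sparse block models

The nodes are divided into classes $\mathcal C_1,\dots,\mathcal C_R$, with $|\mathcal C_j|/N\to\nu_j>0$. For distinct $u\in\mathcal C_i$ and $v\in\mathcal C_j$, the link $(u,v)$ is present with probability $c_{ij}/N$, independently of all other links. The number $R$ and the affinity matrix $C=(c_{ij})$ are fixed as $N\to\infty$. We call the random graph $G_N$, and "whp" means with probability tending to one in this limit.

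The mean out-degree tends to $\bar c=\sum_{i,j}\nu_ic_{ij}\nu_j$. We denote by $\rho$ the spectral radius of $(\nu_ic_{ij})$, and we put
$$a_j(z)=\sum_i\nu_ic_{ij}z_i,\qquad z\in[0,1]^R .$$
This is the mean number of links that a node of class $j$ receives from a fixed set containing a fraction $z_i$ of each class $i$.

The RSBM of [7] has link probability $p$ if $j=i+1$, $q$ if $j>i+1$, and $s$ if $j\le i$. If $p,s>0$, its affinity matrix is irreducible with positive diagonal. The case $R=1$, $C=(c)$, is the Erdős–Rényi digraph.

A *profile* with $K$ levels is a sequence $x=(x_0,\dots,x_K)$ in $[0,1]^R$ with $x_0=\mathbf 1$ and $x_K=\mathbf 0$. Suppose a ranking is chosen independently of the links and gives a rank greater than $k$ to a fraction $x_{k,j}$ of class $j$. Its expected agony per node tends to
$$\sum_{k=1}^K\sum_j\nu_j\,a_j(x_{k-1})\,(1-x_{k,j}).\tag{1}$$
The first order estimates of [7] are of this form.

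## 4 Optimal hierarchies at bounded degree

### 4.1 The value of agony

Let $\Pi_a$ and $\Pi_b$ be independent Poisson variables with means $a$ and $b$. Define
$$\Phi(a,b)=\mathbb E\min(\Pi_a,\Pi_b),\qquad \psi(a,x)=\sup_{b\ge0}\{\Phi(a,b)-bx\}.$$
Since $\Phi(a,b)\le\min(a,b)$, we have $\psi(a,x)\le a(1-x)$. The whole gain from adapting the ranking to the graph is captured by replacing $a(1-x)$ with $\psi(a,x)$ in (1). Put
$$J(x)=\sum_{k=1}^K\sum_j\nu_j\,\psi\big(a_j(x_{k-1}),x_{k,j}\big),\qquad \alpha_K(C)=\min_xJ(x),\qquad \alpha(C)=\inf_K\alpha_K(C),$$
where the minimum is over profiles with $K$ levels.

**Theorem 1.** *For every nonnegative $C$ and every $K$, we have $A^{(K)}(G_N)/N\to\alpha_K(C)$ in probability. If $C$ is irreducible with positive diagonal, then also*
$$\frac{A^*(G_N)}{N}\to\alpha(C),\qquad h^*(G_N)\to1-\frac{\alpha(C)}{\bar c}$$
*in probability, and $\alpha(C)>0$ if and only if $\rho>1$.*

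### 4.2 The optimal ranking

The cavity equations associated with $J$ are, for $1\le k<K$,
$$x_{k,j}=\mathbb P(\Pi_a>\Pi_b),\quad y_{k,j}=\mathbb P(\Pi_a<\Pi_b),\qquad a=a_j(x_{k-1}),\quad b=\sum_lc_{jl}\nu_ly_{k+1,l},\tag{2}$$
with $x_0=y_K=\mathbf 1$. Here $\Pi_a$ counts the links that push a node above rank $k$, and $\Pi_b$ those that hold it down. The two counts can tie, so one should expect an interval of possible outcomes. Let $\mathcal S_K$ be the set of solutions of (2) with $J(x)=\alpha_K(C)$.

**Proposition 1.** *Fix $C$, $K\ge2$ and $\varepsilon>0$. The set $\mathcal S_K$ is nonempty. Whp, every ranking $r:V\to\{1,\dots,K\}$ attaining $A^{(K)}(G_N)$ satisfies, for all $j$ and $1\le k<K$,*
$$\min_{\mathcal S_K}x_{k,j}-\varepsilon\ \le\ \frac{|\{u\in\mathcal C_j:r(u)>k\}|}{|\mathcal C_j|}\ \le\ 1-\min_{\mathcal S_K}y_{k,j}+\varepsilon .$$

### 4.3 The hierarchy of a random graph

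For the Erdős–Rényi digraph, Theorem 1 gives the limits
$$\alpha(c)=\inf\Big\{\sum_{k=1}^K\psi(cx_{k-1},x_k):\ K\ge1,\ x_0=1,\ x_K=0\Big\},\qquad h(c)=1-\frac{\alpha(c)}c .\tag{3}$$
Thus $h(c)$ is the hierarchy that agony reports in a network with no planted structure. It equals one exactly when $c\le1$.

**Proposition 2.** *As $\varepsilon\downarrow0$, $\alpha(1+\varepsilon)=(2+o(1))\varepsilon^2$. As $c\to\infty$, $h(c)=(1+o(1))/\sqrt{\pi c}$, and two ranks suffice to attain this asymptotic value.*

The giant strong component at $c=1+\varepsilon$ has about $4\varepsilon^2N$ nodes [14], and asymptotically as many links. Its largest Eulerian subgraph therefore uses half of its links as $\varepsilon\downarrow0$.

## 5 The resolution limit

Consider the RSBM with $R$ classes of $n$ nodes and
$$p=\frac cn,\qquad q=\frac{\kappa}{nR^2},\qquad s=\frac{\sigma}{nR^2},\tag{4}$$
where $c>1$, $\kappa\ge0$ and $\sigma>0$ are constants. In the terminology of [7], $\kappa=0$ is a military-like hierarchy and $\kappa>\sigma$ is a twitter-like one. Let $C_R$ be the affinity matrix, and let $\beta$ be the positive root of $\beta=1-e^{-c\beta}$.

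Agony cannot locate every node of a sparse graph. For example, a node without outgoing links can be raised arbitrarily at no cost. Call a link *short* if it goes from a class to the next one. The *core* is the set of nodes lying on a path of short links from $\mathcal C_1$ to $\mathcal C_R$. For large $R$ it contains a fraction close to $\beta^2$ of the nodes.

Let $r^{(p)}$ be the planted ranking, equal to $j$ on $\mathcal C_j$. We call a ranking $r$ *$\varepsilon$-faithful* if there is a shift $t$ such that
$$|r(u)-r^{(p)}(u)-t|\le\varepsilon R$$
for all but at most $\varepsilon N$ nodes $u$ of the core.

The threshold has a simple informal explanation. A backward link is costly only if its tail ends a long path of short links and its head starts one, which has probability about $\beta^2$. Otherwise it can be repaired by moving a few nodes. Merging the two classes at position $zR$ shortens about $\beta^2\sigma z(1-z)n$ costly links by one unit. The price is a cut through the network of short links, and the cheapest cut has size $\alpha(c)n$. The gain first exceeds the price at $z=1/2$.

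**Theorem 2.** *In the model (4), let*
$$\sigma^*(c)=\frac{4\alpha(c)}{\beta^2},$$
*with $\alpha(c)$ given by (3).*

1. *If $\sigma<\sigma^*(c)$, then for every $\varepsilon>0$ and every sufficiently large $R$, whp as $n\to\infty$ every optimal ranking is $\varepsilon$-faithful. Moreover $\alpha(C_R)\to\beta^2\sigma/6$ as $R\to\infty$.*
2. *If $\sigma>\sigma^*(c)$, then there is $\varepsilon>0$ such that for every sufficiently large $R$, whp as $n\to\infty$ no optimal ranking is $\varepsilon$-faithful. Moreover $\limsup_R\alpha(C_R)<\beta^2\sigma/6$.*

No cap on the number of ranks is imposed here. In the original parameters the threshold is
$$s^*=\frac{4(1-h(c))}{\beta^2}\cdot\frac p{R^2}.$$
The first order estimate of [7] has prefactor $6$ in this regime. By Proposition 2, the true prefactor tends to $2$ as $c\downarrow1$ and to $4$ as $c\to\infty$.

## 6 Conclusion

At bounded degree, the minimum of linear agony on a directed block model with irreducible affinity matrix and positive diagonal is given by a deterministic variational problem. Its one-class case has two meanings. It is the spurious hierarchy of a random graph. It also measures how strongly the links between consecutive classes resist compression, and so it fixes the resolution limit.

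Several questions remain open. Theorem 2 does not cover the critical point, a number of classes growing with $n$, or distant forward links that are much more frequent than backward ones. In the last case Theorem 1 still gives the optimal value. The fluctuations of $A^*$, which are needed for a calibrated test of hierarchy, and nonlinear penalties are also left for future work.

## Appendix A. Detailed proofs

We use two groups of standard facts.

*Local convergence* [13, 15]. Bounded neighbourhoods in a sparse block model converge to those of a multi-type Poisson Galton–Watson tree. Consider a function of a neighbourhood of fixed radius that grows at most polynomially in its size. Its average over the nodes, or links, of a given type converges in probability to its mean on the tree. In particular, by Cauchy–Schwarz, whp any $\eta N$ nodes meet $O(\sqrt\eta\,N)$ links.

*Branching processes* [16]. An irreducible aperiodic Poisson branching process with Perron root $\rho$ dies out if $\rho\le1$. If $\rho>1$, its survival probabilities form the unique nonzero solution of the usual fixed point equation. The number of individuals of any given type in generation $L$, divided by $\rho^L$, then converges almost surely and in $L^2$ to a limit that is positive on survival. With one type, the survival probability is $\beta$, and $c(1-\beta)<1$.

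We also need some properties of $\psi$. Differentiating Poisson expectations gives
$$\partial_a\Phi=\mathbb P(\Pi_a<\Pi_b),\qquad\partial_b\Phi=\mathbb P(\Pi_a>\Pi_b).$$
Thus $\Phi$ is concave in each variable separately. For $a>0$, the derivative $\partial_b\Phi$ decreases strictly from $1-e^{-a}$ to $0$ as $b$ grows. The following properties result.

- $\psi$ is continuous and nonnegative, and it is nondecreasing and 1-Lipschitz in $a$. Also $\psi(a,0)=a$, and $\psi(a,x)=0$ exactly when $x\ge1-e^{-a}$.
- If $x=\partial_b\Phi(a,b)$, then $\psi(a,x)=\Phi(a,b)-bx$.
- If $a>0$ and $0<x\le1-e^{-a}$, there is exactly one such $b$. At such points $\psi$ is differentiable, with $\partial_x\psi=-b$ and $\partial_a\psi=\partial_a\Phi(a,b)$. Moreover $b\to\infty$ as $x\downarrow0$.

### A.1 Minimum cuts in tree-like networks

A *network* is a directed graph with a source, a sink and inner nodes $z$, and with no arc from the source to the sink. Suppose $z$ has $I_z$ arcs from the source and $O_z$ arcs to the sink, and put $g_z(t)=I_z(1-t)+O_zt$. The letter $e$ always denotes an arc between inner nodes. The minimum cut is the minimum over $\omega_z\in[0,1]$ of
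$$\operatorname{cut}(\omega)=\sum_zg_z(\omega_z)+\sum_{e=(z,z')}(\omega_z-\omega_{z'})_+ .$$
Fractional values are allowed because rounding at a uniform random level preserves this expression on average.

Fix a finite set of types $\tau$, weights $\nu_\tau>0$, and rates $c_{\tau\tau'},a^0_\tau,b^0_\tau\ge0$. Consider the tree in which a node of type $\tau$ has independent Poisson numbers of:

- new in-neighbours of type $\tau'$, with mean $\nu_{\tau'}c_{\tau'\tau}$;
- new out-neighbours of type $\tau'$, with mean $c_{\tau\tau'}\nu_{\tau'}$;
- source arcs and sink arcs, with means $a^0_\tau$ and $b^0_\tau$.

Let $H_N$ be random networks with $(\nu_\tau+o(1))N$ inner nodes of type $\tau$. Assume that the neighbourhoods of a uniform node of type $\tau$, explored without passing through the source or sink, converge in law to those of this tree. Assume also that the degree of this node has bounded second moment. Put
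$$a_\tau(x)=a_\tau^0+\sum_{\tau'}\nu_{\tau'}c_{\tau'\tau}x_{\tau'},\qquad b_\tau(y)=b^0_\tau+\sum_{\tau'}c_{\tau\tau'}\nu_{\tau'}y_{\tau'},$$
$$F(x)=\sum_\tau\nu_\tau\big[\psi(a_\tau(x),x_\tau)+b_\tau^0x_\tau\big],\qquad x_\tau\in[0,1].$$
The cavity equations are
$$x_\tau=\mathbb P(\Pi_{a_\tau(x)}>\Pi_{b_\tau(y)}),\qquad y_\tau=\mathbb P(\Pi_{a_\tau(x)}<\Pi_{b_\tau(y)}).\tag{5}$$
By the properties of $\psi$, every solution satisfies
$$F(x)=\sum_\tau\nu_\tau\Phi(a_\tau(x),b_\tau(y))-\sum_{\tau,\tau'}\nu_\tau c_{\tau\tau'}\nu_{\tau'}x_\tau y_{\tau'} .\tag{6}$$

**Lemma 1.** *The minimum of $F$ is attained at a solution of (5), and $\mathbb E\operatorname{mincut}(H_N)/N\to\min F$.*

*Proof.* **Step 1: a minimising solution.** Suppose first that all $a^0_\tau>0$. Take a minimiser $x$ with the least sum of coordinates. Then $x_\tau\le1-e^{-a_\tau(x)}$, since otherwise lowering $x_\tau$ slightly increases no term of $F$. Also $x_\tau>0$, since $\partial_x\psi\to-\infty$ at $0$ and every other dependence on $x_\tau$ is Lipschitz. Hence $x$ is an interior critical point.

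Define $b_\tau$ by $x_\tau=\partial_b\Phi(a_\tau(x),b_\tau)$, and put $y_\tau=\partial_a\Phi(a_\tau(x),b_\tau)$. The equation $\partial F/\partial x_\tau=0$ reads $b_\tau=b_\tau(y)$, which gives (5). For general $a^0$, approximate by positive rates and use compactness.

**Step 2: messages.** Give each arc a shift $w_e\ge0$ and two messages $X_e,Y_e\in[0,1]$. Put $\xi_e=X_e+w_e$, $\zeta_e=Y_e-w_e$, and
$$f_z(t)=g_z(t)+\sum_{e\text{ into }z}(\xi_e-t)_++\sum_{e\text{ out of }z}(t-\zeta_e)_+,\qquad t\in[0,1].$$
The *message equations* for $e=(z,z')$ say that $X_e$ is the least minimiser of $f_z$ and $Y_e$ is the greatest minimiser of $f_{z'}$, in both cases with the term of $e$ omitted. These minimisers are order statistics of the thresholds $\xi,\zeta$, clipped to $[0,1]$, where source and sink arcs count as thresholds $1$ and $0$. So they are continuous and nondecreasing in the incoming messages.

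Let $f$ be convex and piecewise linear with integer slopes, with least minimiser $X$ and greatest minimiser $Y$. Then
$$\min_t\{f(t)+(t-\zeta)_+\}=\min f+(X-\zeta)_+,\qquad\min_t\{f(t)+(\xi-t)_+\}=\min f+(\xi-Y)_+ .\tag{7}$$
Set $M_z=\min f_z$ and $M_e=(X_e-Y_e+w_e)_+$.

On the tree, let $\mathbb E_z$ denote expectation at the root, summed over its types with weights $\nu_\tau$. Let $\mathbb E_e$ denote expectation for two independent trees whose roots are joined by an arc $e$, summed with weights $\nu_\tau c_{\tau\tau'}\nu_{\tau'}$. By the Poisson property, $\mathbb E_z\sum_{e\text{ into }z}$ and $\mathbb E_z\sum_{e\text{ out of }z}$ both equal $\mathbb E_e$.

**Step 3: lower bound.** For any numbers $\theta_e\in[0,1]$, the inequality $t_+\ge\theta_et$ gives
$$\operatorname{mincut}\ge\sum_zD_z(\theta),\qquad D_z(\theta)=\min_{t\in[0,1]}\Big\{g_z(t)+t\sum_{e\text{ out of }z}\theta_e-t\sum_{e\text{ into }z}\theta_e\Big\}.$$
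Let the shifts be independent and uniform on $[0,\varepsilon]$. Iterate the message equations on the tree, starting with all messages equal to $1$. The iterates decrease to a solution. The messages $X_e$ and $Y_e$ depend only on the two sides of $e$, so they are independent of each other and of $w_e$. Hence $X_e-Y_e+w_e\ne0$ almost surely. Put $\theta_e=\mathbf 1\{X_e-Y_e+w_e>0\}$.

Run $L$ iterations on $H_N$ and use the corresponding indicators in the bound above. Each $D_z$ is then a local function bounded by the degree. Let $N\to\infty$ and then $L\to\infty$. As there are no ties, the indicators converge, and
$$\liminf_N\mathbb E\operatorname{mincut}(H_N)/N\ge\mathbb E_zD_z(\theta).$$

By the minimax theorem,
$$M_z=\max_{\vartheta_e\in[0,1]}\Big\{D_z(\vartheta)+\sum_{e\text{ into }z}\vartheta_e\xi_e-\sum_{e\text{ out of }z}\vartheta_e\zeta_e\Big\}.$$
By (7), as a function of one incoming threshold $\xi_e$, the value $M_z$ is a constant plus $(\xi_e-Y_e)_+$. At the actual value of $\xi_e$ it is differentiable, with derivative $\theta_e$. Any maximiser $\vartheta$ provides a supporting line of slope $\vartheta_e$, so $\vartheta_e=\theta_e$. The same argument applies to outgoing arcs. Since $\theta_e(\xi_e-\zeta_e)=M_e+\theta_ew_e$, we get
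$$\mathbb E_zD_z(\theta)=\mathbb E_zM_z-\mathbb E_eM_e-O(\varepsilon).\tag{8}$$

Let $X_\tau$ and $Y_\tau$ be the least and greatest minimisers of $f_z$ at a root of type $\tau$. They have the laws of the messages sent by a node of that type. Let $\varepsilon\to0$ along a subsequence on which these laws converge. By continuity, the limit laws solve the message equations in distribution with $w=0$, and the right side of (8) converges to the corresponding value.

In this limit, for $t\in[0,1)$, put $x_\tau(t)=\mathbb P(X_\tau>t)$ and $y_\tau(t)=\mathbb P(Y_\tau\le t)$. At the root let
$$I(t)=I_z+\#\{e\text{ into }z:X_e>t\},\qquad O(t)=O_z+\#\{e\text{ out of }z:Y_e\le t\}.$$
These are independent Poisson variables with means $a_\tau(x(t))$ and $b_\tau(y(t))$. The right derivative of $f_z$ at $t$ is $O(t)-I(t)$. It is negative exactly when $X_\tau>t$, and positive exactly when $Y_\tau\le t$. So $(x(t),y(t))$ solves (5). Moreover
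$$M_z=\int_0^1\min(I(t),O(t))\,dt,\qquad M_e=\int_0^1\mathbf 1\{Y_e\le t<X_e\}\,dt .$$
By (6), the limit of (8) is $\int_0^1F(x(t))\,dt\ge\min F$.

**Step 4: upper bound.** Take the solution $(x,y)$ of Step 1 and set $w=0$. Grow the tree to depth $L$, revealing only the types of the nodes at depth $L$. Let each of these nodes send an independent $\{0,1\}$-valued message towards the root. For type $\tau$, take $\mathbb P(X_e=1)=x_\tau$ or $\mathbb P(Y_e=0)=y_\tau$, according to the direction of the arc. Propagate the messages inwards.

By (5), these laws are consistent in $L$. They therefore define inward messages on the infinite tree. Let $\omega_z\in\{0,1\}$ be the least minimiser of $f_z$ at the root.

Join two independent copies by an arc $e=(z,z')$, and define $\omega_z,\omega_{z'}$ with the term of $e$ included. Then
$$(\omega_z-\omega_{z'})_+=(\omega_z-Y_e)_++(X_e-\omega_{z'})_+-M_e .$$
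There are three cases to check. If $X_e=0$, then $\omega_z=0$. If $X_e=Y_e=1$, then $\omega_z=\omega_{z'}=1$. If $X_e=1$ and $Y_e=0$, then $\omega_{z'}=0$. The identity holds in each case. Taking expectations and using (6),
$$\mathbb E_zg_z(\omega_z)+\mathbb E_e(\omega_z-\omega_{z'})_+=\mathbb E_zM_z-\mathbb E_eM_e=F(x).$$

The variable $\omega_z$ need not be a function of the tree. Let $\bar\omega^L_z$ be its conditional expectation given the tree to depth $L$ around $z$. This is the same local function under $\mathbb E_z$ and $\mathbb E_e$, because in both cases the boundary messages are independent with the prescribed laws. As $L\to\infty$, it converges to the conditional expectation given the whole tree. By Jensen's inequality,
$$\lim_L\big[\mathbb E_zg_z(\bar\omega^L_z)+\mathbb E_e(\bar\omega^L_z-\bar\omega^L_{z'})_+\big]\le F(x).$$
Apply this local function at each node of $H_N$, with value $0$ where it is undefined. Letting $N\to\infty$ and then $L\to\infty$ proves the upper bound. ∎

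### A.2 Large sets are joined by many paths

**Lemma 2.** *Fix $B,\delta,\theta>0$. There is $\gamma>0$ such that the following holds for every sufficiently large fixed $\Lambda$, as $n\to\infty$. Let $V_1,\dots,V_4$ be sets of at most $n$ nodes. Let $\Gamma\subset V_1\times V_2$ and $\Gamma'\subset V_4\times V_3$ be bipartite graphs whose squared degrees, summed over $V_2$ and over $V_3$ respectively, are at most $B\Lambda^2n$. Add links from $V_2$ to $V_3$ independently, each pair of distinct nodes having probability at least $\delta/n$.*

*Then whp, for all $U\subset V_1$ and $W\subset V_4$ that meet at least $\theta\Lambda n$ edges of $\Gamma$ and of $\Gamma'$ respectively, at least $\gamma n$ added links go from the neighbourhood $\Gamma(U)$ to the neighbourhood $\Gamma'(W)$.*

*Proof.* Put $\xi=\theta^2/(8B)$. By Cauchy–Schwarz, at least $2\xi n$ nodes of $V_2$ have at least $\theta\Lambda/2$ neighbours in $U$. Keep each node of $U$ with probability $\Lambda^{-1/2}$. Each of those nodes of $V_2$ loses all its neighbours with probability at most $e^{-\theta\sqrt\Lambda/2}$. So there is $U_0\subset U$ with $|U_0|\le3n/\sqrt\Lambda$ and $|\Gamma(U_0)|\ge\xi n$. There is a similar set $W_0\subset W$.

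For any fixed pair $(U_0,W_0)$ with these properties, the Chernoff bound shows that fewer than $\delta\xi^2n/2$ links go from $\Gamma(U_0)$ to $\Gamma'(W_0)$ with probability at most $e^{-\delta\xi^2n/9}$. For large $\Lambda$ there are at most $e^{\delta\xi^2n/10}$ such pairs. A union bound finishes the proof. ∎

In the model (4), call a node *rising* if a path of short links leads from it to $\mathcal C_R$, and *rooted* if such a path leads to it from $\mathcal C_1$. The core consists of the nodes that are both.

**Lemma 3.** *Let $\eta>0$.*

*(a) Let $C$ be irreducible with positive diagonal. There are $L$ and $\gamma>0$ such that whp any $\eta N$ nodes that start walks of length $L$ are joined to any $\eta N$ nodes that end such walks by $\gamma N$ link-disjoint paths of length $2L+1$.*

*(b) In the model (4), for every $L_0$ sufficiently large in terms of $c$ and $\eta$, there is $\gamma>0$, independent of $R$, with the following property. Whp, any $\eta n$ rising nodes of a class $\mathcal C_j$ are joined to any $\eta n$ rooted nodes of $\mathcal C_{j+L_0}$ by $\gamma n$ link-disjoint paths of short links.*

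*Proof.* (a) If $\rho\le1$, the statement is vacuous for large $L$. Otherwise write $G_N$ as the union of independent graphs $G'$ and $G''$, where $G'$ has affinity matrix $(1-\delta)C$ and $G''$ has link probabilities at least $\delta c_{ij}/N$.

As $\delta\downarrow0$, the forward and backward survival probabilities of $G'$ increase to nonzero fixed points for $C$. By uniqueness, these are the survival probabilities of $G_N$. Choose $\delta$ so that the differences are below $\eta/4$ and $(1-\delta)\rho>1$.

Put $\Lambda=((1-\delta)\rho)^L$. Let $\Gamma$ join a node to the nodes of $\mathcal C_1$ that it reaches by a $G'$-path of length $L$, and define $\Gamma'$ with reversed paths. The branching process facts give the bound on squared degrees, with $B$ independent of $L$. They also give $\theta'>0$ such that, for large $L$, all but $\eta N/2$ of the nodes starting a walk of length $L$ in $G_N$ have $\Gamma$-degree at least $\theta'\Lambda$. The same holds for $\Gamma'$.

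Lemma 2, applied to the links of $G''$ inside $\mathcal C_1$, now gives $\Omega(N)$ walks of length $2L+1$ between the two sets. Whp only $o(N)$ walks of this length fail to be paths, and only $O(N)$ pairs of them share a link. Turán's theorem gives $\Omega(N)$ link-disjoint paths.

(b) Put $L=\lfloor L_0/2\rfloor$ and $\Lambda=c^L$. Let $\Gamma$ be reachability by short links from $\mathcal C_j$ to $\mathcal C_{j+L}$, and let $\Gamma'$ be reachability by reversed short links from $\mathcal C_{j+L_0}$ to $\mathcal C_{j+L+1}$. A rising node has positive $\Gamma$-degree. For a suitable $\theta'>0$ and all large $L$, fewer than $\eta n/2$ nodes have a positive degree below $\theta'\Lambda$. The same holds for rooted nodes and $\Gamma'$.

The links from $\mathcal C_{j+L}$ to $\mathcal C_{j+L+1}$ are independent of $\Gamma$ and $\Gamma'$. Apply Lemma 2 and Turán's theorem as in (a). All the counts involve only the classes $j,\dots,j+L_0$, so the constants do not depend on $R$. ∎

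### A.3 Proof of Theorem 1

**Bounded number of ranks.** The case $K=1$ is trivial, so let $K\ge2$. Form a network with inner nodes $(u,k)$, $1\le k<K$. Identify all $(u,0)$ with the source and all $(u,K)$ with the sink. For each link $(u,v)$ and each $1\le k\le K$, draw an arc from $(u,k-1)$ to $(v,k)$.

A ranking $r$ gives the cut $\omega_{(u,k)}=\mathbf 1\{r(u)>k\}$, whose value is $A(G_N,r)$. Conversely, a $\{0,1\}$-valued cut, with $\omega=1$ at the source and $0$ at the sink, gives the ranking $r(u)=\sum_{k=0}^{K}\omega_{(u,k)}$. This satisfies
$$r(u)-r(v)+1=\sum_{k=1}^K\big(\omega_{(u,k-1)}-\omega_{(v,k)}\big),$$
so its agony is at most the value of the cut. Hence $A^{(K)}(G_N)$ equals the minimum cut.

Give $(u,k)$ the type $(k,j)$ when $u\in\mathcal C_j$. If a neighbourhood of $u$ is a tree, the corresponding neighbourhood of $(u,k)$ projects injectively into it. So Lemma 1 applies, with rates $c_{ij}$ between consecutive levels. The source and sink rates are $a^0_{(1,j)}=a_j(\mathbf 1)$ and $b^0_{(K-1,j)}=\sum_lc_{jl}\nu_l$, and zero at other levels. Since $\psi(a,0)=a$, we have $F=J$, and (5) becomes (2).

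Thus $\mathbb EA^{(K)}/N\to\alpha_K(C)$. One link changes $A^{(K)}$ by at most $K$, so the Efron–Stein inequality bounds the variance by $O(N)$. This gives convergence in probability.

**Removing the bound.** Clearly $A^*\le A^{(K)}$ for all $K$. For the converse, fix $\eta>0$ and take $L,\gamma$ from Lemma 3(a). Let $d^+(u)$ and $d^-(u)$ be the lengths of the longest walks starting and ending at $u$, capped at $L$.

Let $r$ be optimal. Let $\overline r$ be the $\lceil\eta N\rceil$-th largest rank among nodes with $d^+=L$, and let $\underline r$ be the $\lceil\eta N\rceil$-th smallest rank among nodes with $d^-=L$. The lemma gives $\gamma N(\overline r-\underline r)\le A^*\le m$. Hence whp $\overline r-\underline r\le K$ for a constant $K$.

After shifting $r$, at most $\eta N$ nodes have $d^-=L$ and $r<0$, and at most $\eta N$ nodes have $d^+=L$ and $r>K$. Call these nodes exceptional. If one of the two order statistics is undefined, such a shift exists trivially.

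Replace $r$ by $\max(r,d^--L)$. The penalty of a link $(u,v)$ can grow only if $u$ is raised. In that case the new penalty is at most $(d^-(u)-d^-(v)+1)_+$. This vanishes unless $d^-(u)=L$, and then it equals $1$ and $u$ is exceptional. In the same way, taking the minimum with $K+L-d^+$ adds at most $1$ for each link entering an exceptional node.

The resulting ranking has values in $[-L,K+L]$. So whp $A^{(K+2L+1)}\le A^*+O(\sqrt\eta\,N)$. Letting $\eta\to0$ proves $A^*/N\to\alpha(C)$. The limit of $h^*$ follows from $m/N\to\bar c$.

**Positivity.** If $\rho\le1$, the ranking $d^-$ pays only on links leaving nodes with $d^-=L$. Their number per node tends to zero as $L\to\infty$, so $\alpha(C)=0$.

If $\rho>1$ and $\eta$ is small, then for every $L$ whp more than $2\eta N$ nodes have $d^+=d^-=L$. Given a ranking, apply Lemma 3(a) to the highest and the lowest $\eta N$ of these nodes. Each of the $\gamma N$ paths has positive penalty, so $\alpha(C)\ge\gamma$. ∎

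### A.4 Proof of Proposition 1

Lemma 1 shows that $\mathcal S_K$ is nonempty, and it is clearly compact. Among the rankings attaining $A^{(K)}$, choose one that minimises the fraction $f$ of $\mathcal C_j$ ranked above $k$.

In the network of A.3, add an independent Poisson number of sink arcs, with mean $\lambda$, to each node of type $(k,j)$. Whp the cut of the chosen ranking grows by $(\lambda\nu_jf+o(1))N$. Let $(x^\lambda,y^\lambda)$ be a minimising solution for the new network. Lemma 1 and the Efron–Stein inequality give, whp,
$$\alpha_K+\lambda\nu_jf+o(1)\ \ge\ J(x^\lambda)+\lambda\nu_jx^\lambda_{k,j}\ \ge\ \alpha_K+\lambda\nu_jx^\lambda_{k,j}.$$
Every limit point of $(x^\lambda,y^\lambda)$ as $\lambda\downarrow0$ lies in $\mathcal S_K$. This proves the lower bound.

Reversing all arcs and exchanging source and sink exchanges $x$ and $y$ in (5) and preserves the right side of (6). The same argument then gives the upper bound. ∎

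### A.5 Proof of Proposition 2

**Near the critical point.** Let $c=1+\varepsilon$ and fix $\theta\in(0,1)$. We have $\Phi(a,b)=(1-e^{-a})(1-e^{-b})+O(a^2b^2)$. So, for $0\le x,y\le10\varepsilon$,
$$\Phi(cx,cy)-cyx'=cy\Big[x-x'+x\Big(\varepsilon-\frac{x+y}2+O(\varepsilon^2)\Big)\Big].\tag{9}$$

For the lower bound put $u=2(1-\theta)\varepsilon$. If $x'<x\le u$ and $\varepsilon$ is small, the choice $y=u-x'$ gives $\psi(cx,x')\ge(1-\varepsilon)(u-x')(x-x')$. Since $\psi$ is nonnegative and nondecreasing in its first argument, it follows that for all $x,x'\in[0,1]$
$$\psi(cx,x')\ge(1-\varepsilon)\int_{x'}^x(u-t)_+\,dt .$$
Summing along a profile gives $\alpha(c)\ge2(1-\varepsilon)(1-\theta)^2\varepsilon^2$.

For the upper bound, note that $\beta<2\varepsilon$ for small $\varepsilon$. So finitely many steps of zero cost lead from $1$ to $2\varepsilon$. Continue with steps $x'=x(1-v)$, where $v=(1+\theta)\varepsilon-x/2$.

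The expression (9) is then at most $cxy(2v-y/2)\le2cxv^2$. It is concave in $y$, zero at $y=0$ and negative at $y=10\varepsilon$, so larger $y$ do not matter. Hence $\psi(cx,x')\le2cv(x-x')$. The sequence tends to zero, so it can be ended by a jump to $0$ of arbitrarily small cost. As $v$ decreases in $x$,
$$\alpha(c)\le2c\int_0^{2\varepsilon}\big((1+\theta)\varepsilon-t/2\big)\,dt=2c(1+2\theta)\varepsilon^2 .$$
Since $\theta$ is arbitrary, the first claim follows.

**Large degree.** The profile $(1,\partial_b\Phi(c,c),0)$ gives $\alpha(c)\le\alpha_2(c)\le\Phi(c,c)$. By the central limit theorem, $\Phi(c,c)=c-(1+o(1))\sqrt{c/\pi}$.

For the converse put $u=1-c^{-1/3}$ and $v=1-c^{-1}$. Poisson tail bounds give $\Phi(cu,cv)=cu-o(1)\ge cuv$ for large $c$. By concavity, $\Phi(cx,cv)\ge cvx$ for $x\le u$. Therefore
$$\psi(cx,x')\ge cv\,[\min(x,u)-\min(x',u)],$$
and the same holds with $u$ and $v$ exchanged.

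In a given profile, let $k$ be the last index with $x_k>u$. The steps up to $k$ cost at least $cu(v-x_k)$. The next step costs at least $\Phi(cx_k,cv)-cvx_{k+1}$. The remaining steps cost at least $cvx_{k+1}$. Since $\Phi$ is 1-Lipschitz in each variable, the total is at least
$$\Phi(c,c)-2-c(1-u)(1-x_k)\ \ge\ \Phi(c,c)-2-c^{1/3}.\qquad∎$$

### A.6 Proof of Theorem 2

We first bound the optimal agony from above, using a profile that merges the central classes.

**Lemma 4.** *For $0\le\theta<1/2$,*
$$\limsup_{R\to\infty}\alpha(C_R)\le\frac{\beta^2\sigma}6-\int_{1/2-\theta}^{1/2+\theta}\big(\beta^2\sigma z(1-z)-\alpha(c)\big)\,dz .$$

*Proof.* With the convention $x_{k,0}=0$, we have $a_j(x_{k-1})=cx_{k-1,j-1}+\delta_{k,j}$, where
$$\delta_{k,j}=\frac1{R^2}\Big(\sigma\sum_{i\ge j}x_{k-1,i}+\kappa\sum_{i<j-1}x_{k-1,i}\Big)=O(1/R).$$
Call $\psi(a_j(x_{k-1}),x_{k,j})$ the cost of the site $(k,j)$. The total cost is $RJ(x)$.

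Fix a small $\eta>0$ and put $\beta^+=\beta+\eta$. Choose $w_0=\beta^+,w_1,\dots,w_L=0$ with $\sum_i\psi(cw_{i-1},w_i)\le\alpha(c)+\eta$. For large $R$, constant vectors lead from $\mathbf 1$ to $\beta^+\mathbf 1$ at zero cost. Begin the profile in this way, and renumber the levels so that $x_0=\beta^+\mathbf 1$.

Let $\phi(1)=1$. Let $\phi(j)-\phi(j-1)$ be $0$ if $|j/R-1/2|<\theta$, and $1$ otherwise. Put $K=R+L+2$ and $x_K=\mathbf 0$. Fill the other levels in increasing order, following the diagonals $k-j=\text{const}$.

1. Sites with $k\le\phi(j)$ get the value $\beta^+$. They form an initial part of each diagonal, and they cost nothing for large $R$.
2. A diagonal can pass out of this region only at a class with $\phi(j)=\phi(j-1)$, and exactly one diagonal does so at each such class. Its next $L$ sites get the values $w_1,\dots,w_L$. These sites have $k\le\phi(j)+L$, and together they cost at most $2\theta R(\alpha(c)+\eta)+O(1)$.
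3. Every other site gets $x_{k,j}=(1-\beta)a_j(x_{k-1})$.

On each diagonal, the sites of the third kind follow a zero entry. Since $c(1-\beta)<1$, their values are $O(1/R)$. In particular, level $K$ costs $O(1)$.

From $\Phi(a,b)\le a(1-e^{-b})$ we get $\psi(a,(1-\beta)a)\le\beta a-c\beta(1-\beta)a$, the maximum of the bound being at $b=c\beta$. So a site of the third kind costs at most
$$\beta\delta_{k,j}+c\beta(x_{k-1,j-1}-x_{k,j}).$$
The second terms telescope along each diagonal to a nonpositive sum. Also $\sum_{k\ge\phi(j)}x_{k,i}\le\beta^+(\phi(i)-\phi(j))_++O(1)$ for all $i,j$. Hence these sites cost at most
$$\frac{\beta\beta^+\sigma}{R^2}\sum_{i>j}(\phi(i)-\phi(j))+O(1)=\beta\beta^+\sigma R\Big(\frac16-\int_{1/2-\theta}^{1/2+\theta}z(1-z)\,dz\Big)+O(1).$$
Divide by $R$, let $R\to\infty$, and then let $\eta\to0$. ∎

We now bound the agony of an arbitrary ranking from below. Fix $0<\eta<\beta^2/4$. The symbol $\eta'$ denotes quantities that do not depend on $R$ and tend to zero with $\eta$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $R\to\infty$ at fixed $\eta$. For each large $R$, all statements hold whp as $n\to\infty$, simultaneously for all rankings $r$ with $A(G_N,r)\le2cN$. These include all optimal rankings. Put $\ell=\lfloor R^{1/3}\rfloor$.

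**Step 1: typical ranks in a class.** Let $\overline r_j$ be the $\lceil\eta n\rceil$-th largest rank among the rising nodes of $\mathcal C_j$. Let $\underline r_j$ be the $\lceil\eta n\rceil$-th smallest rank among its rooted nodes. The limiting fraction of core nodes in each class is at least $\beta^2$. So $\underline r_j\le\overline r_j$, and all but $2\eta n$ core nodes of $\mathcal C_j$ have ranks in $[\underline r_j,\overline r_j]$.

Choose $L_0$ and $\gamma$ such that Lemma 3(b) holds for all gaps between $L_0$ and $2L_0$. Let $P_{j,j'}$ be the total penalty of the short links within the classes $j,\dots,j'$, divided by $\gamma n$. Then $P_{1,R}=O(R)$, and
$$\overline r_j\le\underline r_{j'}+P_{j,j'}\qquad\text{whenever }j'-j\ge L_0 .\tag{10}$$
For gaps up to $2L_0$ this follows directly from the lemma. For longer gaps, concatenate these inequalities using $\underline r\le\overline r$.

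**Step 2: paths through the backward links.** Fix $i>j$ with $i>\ell$ and $j\le R-\ell$. The number of links $(u,v)$ from $\mathcal C_i$ to $\mathcal C_j$ is asymptotic to $\sigma n/R^2$.

An *upper leg* of such a link is a path of $\ell$ short links starting at $v$. It is *good* if its last node has rank at most $\overline r_{j+\ell}$. A *lower leg* is a path of $\ell$ short links ending at $u$. It is *good* if its first node has rank at least $\underline r_{i-\ell}$.

In the limit tree, the number of upper legs is the generation size $Z_\ell$ of a Poisson($c$) branching process. Each leg ends at a rising node independently, with probability at least $\beta$. The lower legs are independent of the upper ones and behave in the same way. So a fraction at least $\beta^2-\eta'$ of the links have at least $2\eta^{1/4}c^\ell$ upper legs ending at rising nodes, and at least as many lower legs starting at rooted nodes.

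At most $\eta n$ rising nodes of $\mathcal C_{j+\ell}$ have rank above $\overline r_{j+\ell}$. We check that few legs end at these nodes, whichever they are. In the limit, the number of upper legs ending at a given node is Poisson with random mean $Z_\ell\sigma/R^2$. Since $c^\ell/R^2\to\infty$, its second moment is less than $B(c^\ell\sigma/R^2)^2$, with $B$ depending only on $c$. By Cauchy–Schwarz, any $\eta n$ nodes receive at most $\sqrt{B\eta}\,c^\ell\sigma n/R^2$ upper legs. So only a fraction $\eta'$ of the links send more than $\eta^{1/4}c^\ell$ legs there. The same holds for lower legs.

Thus a fraction at least $\beta^2-\eta'$ of the links have at least $\eta^{1/4}c^\ell$ good legs of each kind. For each such link, and for all pairs $(i,j)$, choose one good leg of each kind uniformly and independently.

These legs rarely meet. In the limit tree, given a path of $\ell$ short links, the mean number of such paths meeting it is $O(\ell^2c^\ell)$. Indeed, there are $O(\ell^2)$ choices for the positions of a common node, and $O(c^\ell)$ paths on average for each choice. Each of these paths is a leg of $O(1/R)$ other backward links on average. So a link has on average $O(\ell^2c^{2\ell}/R)$ intersecting pairs made of one of its own legs and a leg of another link. Each pair is chosen with probability at most $\eta^{-1/2}c^{-2\ell}$.

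Discard the links whose chosen legs meet other chosen legs. For each $(i,j)$, this removes an expected fraction $O(\ell^2/R)=o(1)$ of the links. The two legs of a single link are disjoint whenever its neighbourhood is a tree, so that case causes no further loss. Each remaining link forms with its legs a path of penalty at least $(\underline r_{i-\ell}-\overline r_{j+\ell})_+$.

**Step 3: paths of short links.** Apply Lemma 1 to the network of short links, with $\mathcal C_1$ as source and $\mathcal C_R$ as sink. Its minimum cut, divided by $n$, converges to $\alpha_{R-1}(c)\ge\alpha(c)$, and the convergence is in probability by the Efron–Stein inequality. By Menger's theorem there are at least $(\alpha(c)-\eta)n$ link-disjoint paths from $\mathcal C_1$ to $\mathcal C_R$. All their nodes are in the core.

Put $Q=\lfloor R/\ell\rfloor-7$ and $t_k=t_0+k\ell$ for $0\le k\le Q$. By averaging, choose $t_0\in(3\ell,4\ell]$ so that $\sum_kP_{t_k,t_k+L_0}=O(R/\ell)$. Define
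$$\Delta_k=\overline r_{t_k}-\overline r_{t_{k-1}}-\ell,\qquad1\le k\le Q.$$
For each $k$, consider the segments of these paths from class $t_{k-1}+L_0$ to class $t_k$. We discard two groups of segments.

- Those that start below rank $\underline r_{t_{k-1}+L_0}$ or end above rank $\overline r_{t_k}$. They meet a set of at most $2\eta n$ nodes, so there are at most $\eta'n$ of them.
- Those that share a link with a chosen leg. Only $O(\ell n/R)$ chosen legs visit these classes, so there are $O(\ell^2n/R)$ of them.

By (10), each remaining segment has penalty at least $(\Delta_k)_--L_0-P_{t_{k-1},t_{k-1}+L_0}$.

**Step 4: summation.** The paths retained in Steps 2 and 3 are link-disjoint. Put $\mu=(\beta^2-\eta')\sigma$ and $\alpha'=\alpha(c)-\eta'$. Summing the penalties and averaging over the choice of legs gives
$$\frac{A(G_N,r)}n\ge\frac\mu{R^2}\sum_{i>j}(\underline r_{i-\ell}-\overline r_{j+\ell})_++\alpha'\sum_k(\Delta_k)_--o(R),\tag{11}$$
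where the first sum runs over the pairs of Step 2.

For $0\le k<k'\le Q$, consider the $\ell^2$ pairs with $t_k-3\ell<j\le t_k-2\ell$ and $t_{k'}+2\ell<i\le t_{k'}+3\ell$. Put $p_k=P_{t_k-2\ell,t_k+2\ell}$, so that $\sum_kp_k=O(R)$. By (10), each of these pairs satisfies
$$\underline r_{i-\ell}-\overline r_{j+\ell}\ge\overline r_{t_{k'}}-\overline r_{t_k}-p_k-p_{k'}=(k'-k)\ell+\sum_{k<l\le k'}\Delta_l-p_k-p_{k'} .$$
Insert this in (11). The terms $p_k$ contribute $O(\ell)$, and we obtain
$$\frac{A(G_N,r)}n\ge\frac{\mu R}6+\sum_{k=1}^Q\big[\lambda_k(\Delta_k)_++(\alpha'-\lambda_k)(\Delta_k)_-\big]-o(R),\qquad\lambda_k=\frac{\mu\ell^2k(Q+1-k)}{R^2}\le\frac\mu4 .\tag{12}$$

**Step 5: below the threshold.** Suppose $\beta^2\sigma/4<\alpha(c)$. For small $\eta$, all coefficients in (12) are positive. Together with Theorem 1 and Lemma 4 for $\theta=0$, this proves $\alpha(C_R)\to\beta^2\sigma/6$. It also shows that, for an optimal ranking, the sum in (12) is at most $(\eta'+o(1))R$.

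Fix $\varepsilon\in(0,1)$ and consider the indices with $\varepsilon R/4\le t_k\le(1-\varepsilon/4)R$. For these, both coefficients in (12) are bounded below, uniformly for small $\eta$ and large $R$. So we can choose $\eta<\varepsilon/8$ such that the sum of $|\Delta_k|$ over these indices is at most $\varepsilon R/2$. After a shift of $r$, we have $|\overline r_{t_k}-t_k|\le\varepsilon R/2$ for all of them.

For $t_{k+1}\le j\le t_{k+2}$, inequality (10) gives
$$\overline r_{t_k}-P_{t_k,t_{k+3}}\le\underline r_j\le\overline r_j\le\overline r_{t_{k+3}}+P_{t_k,t_{k+3}} .$$
Only $O(1)$ indices $k$ have $P_{t_k,t_{k+3}}>\varepsilon R/4$. Hence $[\underline r_j,\overline r_j]\subset[j-\varepsilon R,j+\varepsilon R]$ for all but $(\varepsilon/2+o(1))R$ classes. In each of these classes, at most $2\eta n$ core nodes lie outside this interval. So $r$ is $\varepsilon$-faithful.

**Step 6: above the threshold.** Suppose $\beta^2\sigma/4>\alpha(c)$. Lemma 4 with a small $\theta>0$ gives $\limsup_R\alpha(C_R)<\beta^2\sigma/6$.

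Suppose an optimal ranking $r$ is $\varepsilon$-faithful, with shift $0$. Call a class $j$ *regular* if more than $\eta n$ of its core nodes have ranks within $\varepsilon R$ of $j$. At most $2\varepsilon R/\beta^2$ classes are not regular. A regular class satisfies $\overline r_j\ge j-\varepsilon R$ and $\underline r_j\le j+\varepsilon R$. If the classes $i-2\ell$ and $j+2\ell$ are regular, (10) gives
$$\underline r_{i-\ell}-\overline r_{j+\ell}\ge i-j-4\ell-2\varepsilon R-P_{i-2\ell,i-\ell}-P_{j+\ell,j+2\ell}.$$
Insert this in (11), where the terms $P$ again contribute $O(\ell)$. We obtain
$$\frac{A^*(G_N)}N\ge\frac{\beta^2\sigma}6-\eta'-B'\varepsilon-o(1),$$
with $B'$ depending only on $c$ and $\sigma$. For small $\eta$ and $\varepsilon$ and all large $R$, the right side exceeds $\alpha(C_R)$ by a positive constant. By Theorem 1, this event has probability tending to zero as $n\to\infty$. ∎

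## References

[1] M. Gupte, P. Shankar, J. Li, S. Muthukrishnan and L. Iftode. Finding hierarchy in directed online social networks. *Proc. WWW*, 2011.

[2] N. Tatti. Tiers for peers: a practical algorithm for discovering hierarchy in weighted networks. *Data Min. Knowl. Discov.* 31 (2017). arXiv:1903.02999.

[3] C. De Bacco, D. B. Larremore and C. Moore. A physical model for efficient ranking in networks. *Sci. Adv.* 4 (2018).

[4] D. Kunisky, D. A. Spielman, A. S. Wein and X. Yu. Statistical inference of a ranked community in a directed graph. arXiv:2411.19885.

[5] L. Santi, N. Friel and P. De Blasi. Ordering stochastic block models via prior transitivity. arXiv:2606.22148.

[6] S. Fortunato and M. Barthélemy. Resolution limit in community detection. *Proc. Natl. Acad. Sci. USA* 104 (2007).

[7] E. Letizia, P. Barucca and F. Lillo. Resolution of ranking hierarchies in directed networks. arXiv:1608.06135.

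[8] R. M. Karp and M. Sipser. Maximum matchings in sparse random graphs. *Proc. FOCS*, 1981.

[9] C. Bordenave, M. Lelarge and J. Salez. Matchings on infinite graphs. *Probab. Theory Related Fields* 157 (2013). arXiv:1102.0712.

[10] M. Anastos and A. Frieze. A scaling limit for the length of the longest cycle in a sparse random digraph. arXiv:2001.06481.

[11] D. J. Aldous. Cost-volume relationship for flows through a disordered network. *Math. Oper. Res.* 33 (2008).

[12] D. J. Aldous. The ζ(2) limit in the random assignment problem. *Random Structures Algorithms* 18 (2001).

[13] B. Bollobás, S. Janson and O. Riordan. The phase transition in inhomogeneous random graphs. *Random Structures Algorithms* 31 (2007).

[14] R. M. Karp. The transitive closure of a random digraph. *Random Structures Algorithms* 1 (1990).

[15] R. van der Hofstad. *Random Graphs and Complex Networks*, Volume 2. Cambridge University Press, 2024.

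[16] K. B. Athreya and P. E. Ney. *Branching Processes*. Springer, 1972.
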